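# The Query Cost of Certifying Label-Free Consistency Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

A weak teacher that violates an approximately valid semantic constraint can be corrected without labels. He and Huang identified the correction with the largest worst-case gain. We determine, up to logarithmic factors, how many teacher queries are needed to certify that this gain is positive. The teacher is bounded, and the constraint is a reversible Markov kernel accessed by sampling endpoints of walks. With a small validity budget $\beta>0$ and at most $k$ views per example, certifying a small gain $g$ takes

$$
\widetilde\Theta\left(\frac1g\Big(1+\frac{1}{k^2(\beta^2+\sqrt g)}\Big)\right)
$$

queries in the worst case. When $\beta^2\le\sqrt g$, certificates built from endpoint pairs, including trajectory inconsistency, therefore need $\Omega(g^{-3/2})$ queries. Reaching the optimal cost $\widetilde\Theta(1/g)$ then takes about $g^{-1/4}$ views on some examples, whereas two views suffice for hard-label teachers. The lower bound holds for adaptive procedures on chains with at most four states. The matching certificate needs no spectral gap and has no dependence on dimension. We also obtain the optimal rates, up to logarithms, for estimating the gain and choosing between two constraints.

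## 1 Introduction

Weak-to-strong (W2S) generalization concerns students that outperform the teacher supplying their labels [3]. He and Huang [9] showed that some improvement can be guaranteed before training. Suppose the target varies by at most $\beta$ along a Markov constraint, such as an augmentation or a paraphrase generator. If the teacher varies by more, a resolvent smoother reduces its squared risk for every admissible target. The best guaranteed reduction is the *minimax gain* $G$.

This guarantee is a population statement. Their validity-adjusted correction (VAC) pipeline must choose a correction and lower-bound its gain from teacher queries. Its general finite-query analysis assumes bounded unbiased estimators, and the Hoeffding instantiation has error of order $N^{-1/4}$ from $N$ observations [9, Theorem 3 and Appendix E]. We ask how far any scoring rule that samples the constraint can improve on this.

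The difficulty comes from approximate validity. The gain is the difference between an observed inconsistency and an allowance for target variation. Both can be of order $\sqrt G$, so measuring the inconsistency directly is wasteful. We show that this waste is unavoidable with one view per example, and we determine how fast further views remove it.

There are three results.

1. **A lower bound.** With at most $k$ views per example, certifying a gain $g$ requires $\Omega(w(g)/g)$ queries when $\beta$ and $g$ are small. Here
$$
w(g)=1+\frac{1}{k^2(\beta^2+\sqrt g)}. \tag{1}
$$
2. **A matching certificate.** One procedure, which does not know $G$, chooses a resolvent correction and certifies a gain of at least $G-\widetilde O\big(\sqrt{G\,w(G)/N}\big)$.
3. **Hard labels and selection.** For hard-label teachers, a second view removes the factor $w$. For general bounded teachers, the rate above is also optimal, up to logarithms, for choosing between two constraints.

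## 2 Related work

**Label-free correction.** The closest work is [9], from which we take the model and the resolvent correction. Its empirical certificates use a Bernstein bound for an exactly valid flip, or exact computation on a finite pool. It gives no query lower bound. Mohri, Schneider and Wu [12] derive improvement guarantees from Bregman projection onto coherent models. Tahmasebi and Weber [17] count the rewritings needed to approximate an exact group average. Our question concerns the evidence needed to justify smoothing when the target may also vary.

**Testing by noise sensitivity.** Endpoint disagreement underlies testers for unions of intervals and for surface area [1, 10, 13]. Rubinfeld and Vasilyan [15] study the cost of approximating noise sensitivity itself. Since $\sqrt G$ is the distance from the teacher to a Dirichlet-energy ball, our problem can be read as $L^2$ property testing over an arbitrary reversible chain.

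**Multilevel and nested simulation.** Our upper bound uses the idea of sampling a random level from multilevel Monte Carlo [5, 14]. Products of conditionally independent samples are a standard way to estimate a squared conditional mean [7, 16]. Adaptive inner sample sizes are studied in [6, 19], and inverse sampling goes back to Haldane [8]. Identity (3) below is an exact Hilbert-space analogue of Marchaud's inequality [4]. We also use median-of-means estimation [11], localization [2], and two-point lower bounds [18]. To our knowledge, the trade-off (1), its hard instances, and the estimator attaining it are new.

## 3 Setup and assumptions

Let $(\mathcal X,P)$ be the input probability space. We write $|\cdot|$ for the Euclidean norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P;\mathbb R^d)$. The symbols $c,C$ denote positive universal constants that may change between lines.

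**Assumption 1 (Bounded teacher).** *The teacher $t:\mathcal X\to\mathbb R^d$ satisfies $|t(x)|\le1$.*

This includes probability vectors. The teacher is *hard* if its values lie in $\{-1,1\}$ or are one-hot vectors.

**Assumption 2 (Reversible constraint).** *The kernel $K$ is reversible with respect to $P$, and its Markov operator satisfies $0\preceq T\preceq I$.*

An *instance* is a triple $(P,K,t)$ satisfying both assumptions. Put $\Lambda=I-T$ and fix a budget $\beta\in(0,1]$. Following [9], define

$$
\mathcal F_\beta=\{f:\langle f,\Lambda f\rangle\le\beta^2\},\qquad
\Psi(h)=\inf_{f\in\mathcal F_\beta}\big\{\|t-f\|^2-\|h-f\|^2\big\},\qquad
G=\sup_h\Psi(h).
$$

If the target lies in $\mathcal F_\beta$, replacing $t$ by $h$ reduces squared risk by at least $\Psi(h)$.

**Definition 1 (Scoring procedure).** An $(N,k)$-procedure knows $\beta$ and makes at most $N$ teacher queries. Each query is made at one of the following:

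- a fresh *example* drawn from $P$;
- a *view*, which is the endpoint of a new $K$-walk of chosen length started at a previously queried point.

At most $k$ views descend from any one example. The procedure observes only teacher values. All its choices may be randomized and adaptive.

The trajectory estimator of [9, Eq. (11)] has $k=1$. Predeclared trees of walks are also covered, after at most doubling $N$ and $k$ to query their branch points. The model excludes procedures that inspect the kernel, use input features, or adaptively return to unqueried interior points of earlier walks.

## 4 Theory: from lower bounds to a matching certificate

We first reduce the gain to a scalar optimization, then state the lower bound and the procedure that attains it. All proofs appear in the appendices.

### 4.1 The gain across scales

For $u\ge0$, define

$$
h_u=(I+u\Lambda/\beta^2)^{-1}t,\qquad D(u)=\langle t,t-h_u\rangle,\qquad W(u)=\|t-h_u\|^2,\qquad J(u)=D(u)-u.
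$$

The function $h_u$ is the resolvent correction of [9] with $\theta=\beta^2/u$, and $h_0=t$. The quantity $D(u)$ is the trajectory inconsistency for a walk of geometric length with mean $u/\beta^2$.

**Proposition 1 (Multiscale representation).** *Every instance satisfies*

$$
\Psi(h_u)\ge J(u),\qquad G=\max_{u\ge0}J(u)=\max_{0\le u\le1}J(u). \tag{2}
$$

*For $0<u\le1$,*

$$
D(u)=uD(1)+u\int_u^1\frac{W(r)}{r^2}\,dr. \tag{3}
$$

*Moreover, for $0<u\le r\le1$ and $x=2G-J(u)$,*

$$
D(r)\le\frac ruD(u),\qquad W(r)\le\frac{r^2}{u^2}W(u),\qquad D(u)^2\le W(u)\le4x,\qquad u\le4\sqrt x. \tag{4}
$$

Appendix A contains the proof. Equation (2) is the Lagrangian form of [9, Theorem 2]. Equation (3) is useful because $W$ equals $G$ at the optimal scale, while $D$ can be as large as order $\sqrt G$.

### 4.2 Lower bounds for certification and estimation

A procedure *certifies gain $g$* if it outputs a number $L$ with two properties. On every instance with $G=0$, it has $\Pr(L>0)\le1/4$. On every instance with $G\ge g$, it has $\Pr(L>0)\ge3/4$. Since $\Psi(h)\le G$ for every $h$, this definition covers certificates for arbitrary corrections.

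**Theorem 1 (Query lower bound).** *Let $N,k\ge1$, and let $\beta,g>0$ satisfy $\beta^2+\sqrt g\le1/64$.*

*(a) Every $(N,k)$-procedure that certifies gain $g$ has $N\ge c\,w(g)/g$.*

*(b) For every $(N,k)$-procedure with output $\widehat G$, there is an instance with $G\le g$ on which, with probability at least $1/4$,*

$$
|\widehat G-G|\ge c\min\Big\{g,\sqrt{g\,w(g)/N}\Big\}. \tag{5}
$$

*Both statements hold already for chains with at most four states and teachers with values in $\{-1,0,1\}$.*

Appendix B contains the proof. In the main construction, the teacher is confident except on rare undecided inputs. Under one hypothesis, these inputs lead to either class equally often. Under the other, each leans slightly toward one class. We adjust their frequency so that both chains have exactly the same eigenvalues. Long walks then offer no advantage, and most of the evidence comes from correlations among views of a single undecided input. There are only $O(k^2)$ such pairs.

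### 4.3 A multiscale certificate

To match Theorem 1, we must use all those pairs while spending a constant number of queries per example on average. The following estimator lets the first view decide whether more are drawn.

**Proposition 2 (Triggered estimator).** *Let $m\ge2$ be an integer. Given independent copies of a random vector $A$ with $|A|\le2$, unknown mean $\mu$, and unknown $v=\mathbb E|A|^2$, one can compute $Z$ with*

$$
\mathbb EZ=|\mu|^2,\qquad \mathbb EZ^2\le C\big(|\mu|^2+v/m^2\big).
$$

*The estimator uses at most $2m+1$ copies, and at most $1+2m^2v$ in expectation.*

Appendix C gives the construction. Applying it to teacher differences at a random scale in (3) yields the certificate.

**Theorem 2 (Matching certificate).** *Let $N\ge3$, $k\ge1$, $\beta\in(0,1]$ and $\delta\in(0,1/2]$. Put*

$$
\kappa=\frac{(\ln N)^2\ln(N/\delta)}{N}.
$$

*There is an $(N,k)$-procedure with output $(\widehat u,L)$ such that, on every instance, with probability at least $1-\delta$,*

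$$
0\le L\le\Psi(h_{\widehat u})\le G,\qquad G-L\le C\sqrt{\kappa\,G\,w(G)}. \tag{6}
$$

*It simulates $O(N/\beta^2)$ transitions of $K$ in expectation.*

Appendix D contains the proof. Since $x/w(x)$ is increasing and $w(g)\le2g^{-1/2}$ for $g\le1$, the theorem certifies gain $g$ with

$$
N=O\Big(\frac{w(g)}g\,\log^3\frac2g\Big)
$$

queries. Both parts of Theorem 1 are therefore tight up to logarithmic factors.

The output fits the W2S transfer argument of [9]. Labeling an input by the teacher's value at the end of a geometric walk with mean length $\widehat u/\beta^2$ gives labels with conditional mean $h_{\widehat u}$. When the budget is valid, $L$ can serve as the gain margin in [9, Proposition 1].

### 4.4 Hard labels and selection of constraints

The undecided inputs in Theorem 1 are essential once a second view is available.

**Proposition 3 (Hard teachers).** *For hard teachers and $k\ge2$, Theorem 2 holds with $w$ replaced by $1$. Conversely, suppose $\beta,g>0$ and $\beta^2+\sqrt g\le1/64$. Certifying gain $g$ for hard teachers requires $N\ge c/g$ for every $k$, and*

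$$
N\ge\frac{c}{g(\beta^2+\sqrt g)}\qquad\text{when }k=1.
$$

The table summarizes the certification cost for small $g$ and $0<\beta^2\le\sqrt g$, omitting logarithms.

| Teacher | One view | $k\ge2$ views |
|---|---|---|
| Hard | $g^{-3/2}$ | $g^{-1}$ |
| Bounded | $g^{-3/2}$ | $g^{-1}+g^{-3/2}/k^2$ |

The same rates govern the selection stage of VAC.

**Proposition 4 (Selection).** *Consider $M$ candidates $(K_i,\beta_i)$ satisfying the assumptions for a common $P$ and $t$. Let $G_i$ be their minimax gains and $w_i$ the corresponding factors (1).*

*(a) Run Theorem 2 for each candidate with $N$ queries and failure probability $\delta/M$, and let $\kappa_M$ be the resulting value of $\kappa$. With probability at least $1-\delta$, all certificates are valid and the largest is at least*

$$
\max_i\Big\{G_i-C\sqrt{\kappa_M\,G_i\,w_i(G_i)}\Big\}.
$$

*(b) Let $\beta,g>0$ satisfy $\beta^2+\sqrt g\le1/128$. For every $(N,k)$-procedure choosing between two candidates with budget $\beta$, there is a problem with both gains at most $g$ on which the following holds. With probability at least $1/4$, the chosen gain falls below the other by at least $c\min\{g,\sqrt{g\,w(g)/N}\}$. Walks may mix the two kernels.*

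Appendix E proves both propositions.

## 5 Conclusion

In the endpoint-sampling model, approximate validity multiplies the worst-case cost of certification by the factor (1). Pair statistics pay this factor in full. Adaptively allocated views reduce the extra cost quadratically in their number, and two views remove it for hard labels. The logarithmic gap remains open. So does the optimal dependence on $k$ when a procedure may revisit the interior of earlier walks. All guarantees take the validity budget as given and concern the population correction before student training.

## A Proof for Proposition 1

Let $\nu$ be the spectral measure of $\Lambda/\beta^2$ at $t$. It is supported on $[0,\beta^{-2}]$ and has mass $\|t\|^2\le1$. Then

$$
D(u)=\int\frac{u\lambda}{1+u\lambda}\,d\nu,\qquad W(u)=\int\Big(\frac{u\lambda}{1+u\lambda}\Big)^2d\nu.
$$

Thus $D$ is nondecreasing, concave, and at most one. Differentiation gives

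$$
D'(u)=\langle h_u,\Lambda h_u\rangle/\beta^2,\qquad W=D-uD'=J-uJ'.
$$

Put $s=u/\beta^2$ and $h=h_u$, so that $t-h=s\Lambda h$. For $f\in\mathcal F_\beta$,

$$
\begin{aligned}
\|t-f\|^2-\|h-f\|^2
&=\|t-h\|^2+2s\langle\Lambda h,h-f\rangle\\
&\ge\|t-h\|^2+s\langle h,\Lambda h\rangle-s\langle f,\Lambda f\rangle\\
&\ge D(u)-u.
\end{aligned}
$$

Since $J(0)=0$ and $J(u)\le1-u$, the function $J$ has a global maximizer $u^\star\in[0,1]$. There $D'(u^\star)\le1$, with equality if $u^\star>0$. Hence $h_{u^\star}\in\mathcal F_\beta$ and $W(u^\star)=J(u^\star)$. Taking $f=h_{u^\star}$ gives $\Psi(h)\le J(u^\star)$ for every $h$. This proves (2).

Integrating $(D(u)/u)'=-W(u)/u^2$ proves (3).

The first two inequalities in (4) hold pointwise under the spectral integrals, and $D^2\le W$ follows from Cauchy–Schwarz. Concavity gives $J(u)\le J(u/2)+(u/2)J'(u/2)$, so

$$
W(u)\le4W(u/2)\le4\big(2J(u/2)-J(u)\big)\le4x.
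$$

Finally, $x\le3$, so $u=D(u)-J(u)\le2\sqrt x+x\le4\sqrt x$. ∎

## B Proof for Theorem 1

We use two standard facts. Binary relative entropy satisfies

$$
\mathrm{kl}(p\|q)\le\frac{(p-q)^2}{q(1-q)}.
$$

Also, Pinsker's inequality gives $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. Certification therefore requires divergence at least $1/2$ between the transcripts of a zero-gain instance and an instance with gain at least $g$. If two transcripts have divergence at most $1/2$, then on one of the instances any estimator errs by at least half the difference of the gains with probability at least $1/4$.

**The four-state family.** Set

$$
\epsilon=2(\beta^2+\sqrt g)\le1/32,\qquad \rho=1-\epsilon.
$$

For $0\le a\le1/2$, put $\pi=\epsilon/(1-a)$. Then $\epsilon\le\pi\le2\epsilon$ and $\pi-\epsilon=\pi a$. Define:

| State | $P$ | $\psi$ | $t$ |
|---|---|---|---|
| Two confident states | $(1-\pi)/2$ each | $\pm1$ | $\psi$ |
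| Two undecided states | $\pi/2$ each | $\pm\sqrt a$ | $0$ |

Let $K^\circ(x,z)=P(z)(1+\psi(x)\psi(z))$. We have $\mathbb E\psi=0$ and $\mathbb E\psi^2=\rho$. Thus $K^\circ$ is a reversible kernel with eigenvalues $1,\rho,0,0$, for every $a$.

For a parameter $\gamma\in\{0,\sqrt g/3\}$, put

$$
b=\rho\epsilon(1-\gamma)^2\ge\epsilon/2\ge\beta^2.
$$

The instance uses the slowed kernel $K=(1-\eta)I+\eta K^\circ$ with $\eta=\beta^2/b$. It satisfies Assumption 2, and $\Lambda/\beta^2=(I-K^\circ)/b$.

**The gains.** We have $\mathbb Et=0$ and $\|t\|^2=\langle t,\psi\rangle=1-\pi$. The spectral measure of $I-K^\circ$ at $t$ therefore has masses

$$
m_1=\frac{(1-\pi)^2}{\rho}\ \text{ at }\epsilon,\qquad m_2=\frac{(1-\pi)\pi a}{\rho}\ \text{ at }1.
$$

By (2) with $u=sb$, the gain is $G_a=\max_{s\ge0}j_a(s)$, where

$$
j_a(s)=m_1\frac{s\epsilon}{1+s\epsilon}+m_2\frac{s}{1+s}-sb.
$$

At $a=0$, the masses are $\rho$ and $0$. In general, $0\le\rho-m_1\le2\pi a$ and $\frac{15}{16}\pi a\le m_2\le\pi a$. Consequently,

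$$
j_a(s)-j_0(s)\ge\frac{\epsilon as}{3}\quad(0\le s\le1),\qquad
j_a(s)-j_0(s)\le2\epsilon as\quad(s\ge0). \tag{7}
$$

Direct maximization gives $G_0=\rho\gamma^2$, attained at $s_0=\gamma/((1-\gamma)\epsilon)\le1$.

**Reduction to probes.** A step of $K^\circ$ from $x$ can be generated in two stages. First draw a sign $\omega\in\{-1,1\}$ with mean $\psi(x)$. Then draw $z$ with probability $P(z)(1+\omega\psi(z))$. The next sign, drawn from $z$, has conditional mean $\rho\omega$ given $\omega$. So passage through an unobserved state acts on the sign in a way that does not depend on $a$.

Define a *probe* with input sign $\omega_0$ as follows. It draws $z$ with probability $P(z)(1+\omega_0\psi(z))$. It returns $t(z)$ and a list of $k$ conditionally independent signs with mean $\psi(z)$.

Any $(N,k)$-procedure can be simulated with at most $N$ probes.

- For a fresh example, probe with a uniform sign.
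- For a walk of length $\ell$ from $x$, draw the number of $K^\circ$-steps $\ell'\sim\mathrm{Bin}(\ell,\eta)$.
- If $\ell'=0$, return $t(x)$ and let the view share the list of $x$.
- If $\ell'\ge1$, take the next unused sign from that list. Multiply it by an independent sign with mean $\rho^{\ell'-1}$, and probe with the result.

The procedure is shown only the teacher values. No list is exhausted, because each example has at most $k$ views. The simulation depends on $a$ only through the probes.

**The information in a probe.** With probability $1-\pi$, the state is confident, and the teacher value and all returned signs equal $\omega_0$. Otherwise the teacher value is zero. The signs then have the following density relative to the uniform law:

$$
R(\omega_1,\dots,\omega_k)=\frac12\sum_{\sigma=\pm1}\prod_{i=0}^k(1+\sigma\sqrt a\,\omega_i).
$$

At $a=0$, this density is one. Expanding its square gives

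$$
\mathbb E_{\rm unif}R^2=\frac{(1+a)^{k+1}+(1-a)^{k+1}}2\le\cosh((k+1)a).
$$

By Jensen's inequality, the divergence of the signs from the uniform law is at most $\ln\mathbb E_{\rm unif}R^2\le(k+1)^2a^2/2$. For either input sign, the divergence of a probe from its law at $a=0$ is thus at most

$$
\mathrm{kl}(\pi\|\epsilon)+\frac{\pi(k+1)^2a^2}{2}\le5\epsilon a^2+4\epsilon k^2a^2.
$$

The chain rule and data processing now bound the divergence of the transcripts:

$$
\mathrm{KL}(\mathbb P_a\|\mathbb P_0)\le9N\epsilon k^2a^2. \tag{8}
$$

**Certification.** Take $\gamma=0$ and $a=6\sqrt g$. Then $G_0=0$ and $j_0(s)\ge-s^2\epsilon^2$. Applying (7) at $s=a/(6\epsilon)\le1$ gives

$$
G_a\ge a^2/18-a^2/36=g.
$$

By (8), certification requires $N\ge c/(g\epsilon k^2)$.

**Estimation.** Take $\gamma=\sqrt g/3$ and $a=\min\{\gamma,(18N\epsilon k^2)^{-1/2}\}$. The divergence in (8) is at most $1/2$. Applying (7) at $s_0$ gives

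$$
G_a-G_0\ge\gamma a/3\ge c\min\Big\{g,\sqrt{g/(N\epsilon k^2)}\Big\}.
$$

Also,

$$
b-2\epsilon a\ge\rho\epsilon(1-5\gamma)\ge\rho\epsilon(1-3\gamma)^2.
$$

The upper bound in (7), together with the formula for $G_0$ with $3\gamma$ in place of $\gamma$, gives $G_a\le9\gamma^2=g$. Both instances are therefore admissible in part (b).

**The term independent of $k$.** Consider states $+,-,\circ$ with masses $p/2,p/2,1-p$. The kernel fixes $\circ$ and resamples uniformly within $\{+,-\}$. Let $t(\pm)=\pm1$ and $t(\circ)=1$. By (2),

$$
G=\max_{s\ge0}\Big\{\frac{ps}{1+s}-s\beta^2\Big\}=(\sqrt p-\beta)_+^2.
$$

Take $\sqrt{p_1}=\beta+\sqrt g$ and $\sqrt{p_0}=\sqrt{p_1}-\Delta$, where $0<\Delta\le\sqrt g$. The gains are $g$ and $(\sqrt g-\Delta)^2$. Only the component containing each fresh example depends on $p$. Since $p_1\le1/2$, the transcript divergence is at most

$$
N\,\mathrm{kl}(p_0\|p_1)\le8N\Delta^2.
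$$

Choosing $\Delta=\sqrt g$ shows that certification requires $N\ge1/(16g)$. Choosing $\Delta=\min\{\sqrt g,1/(4\sqrt N)\}$ gives divergence at most $1/2$ and a gain difference of at least $\Delta\sqrt g$.

Taking the harder of the two families proves both parts. ∎

## C Proof for Proposition 2

Let $q(y)=\min\{1,m|y|^2\}$ and $p=\mathbb Eq(A)$. Since $|A|\le2$,

$$
v/4\le p\le mv.
$$

Each copy $A_i$ is *marked* with probability $q(A_i)$, using independent randomness.

Draw $A_0$. If it is unmarked, return $Z=0$. Otherwise draw two further batches of $m$ copies. Let $\tau$ be the position of the first mark in the first batch, with $\tau=\infty$ if there is none. From the second batch, compute the mean $\bar A$ and the average $U$ of $A_i\cdot A_j$ over distinct pairs. Return

$$
Z=\min\{\tau,m\}\,U+\mathbf 1\{\tau=\infty\}\,\frac{A_0\cdot\bar A}{q(A_0)}.
$$

The expected number of copies is $1+2mp\le1+2m^2v$. If $v=0$, then $Z=0$ and the claim holds, so assume $v>0$.

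Write $Z_1,Z_2$ for the two terms, each set to zero when $A_0$ is unmarked. We have $\mathbb E\min\{\tau,m\}=(1-(1-p)^m)/p$. Since $q$ vanishes only at zero, independence gives

$$
\mathbb EZ_1=\big(1-(1-p)^m\big)|\mu|^2,\qquad \mathbb EZ_2=(1-p)^m|\mu|^2.
$$

Thus $Z$ is unbiased.

Let $\Sigma$ be the covariance of $A$. Expanding around $\mu$ gives

$$
\mathbb EU^2=|\mu|^4+\frac{4\mu^\top\Sigma\mu}{m}+\frac{2\operatorname{tr}\Sigma^2}{m(m-1)}
\le|\mu|^4+\frac{4|\mu|^2v}{m}+\frac{4v^2}{m^2}.
$$

A geometric variable with parameter $p$ has second moment at most $2/p^2$. Using $|\mu|^2\le v\le4p$,

$$
\mathbb EZ_1^2\le\frac2p\,\mathbb EU^2\le24|\mu|^2+\frac{32v}{m^2}.
$$

Finally, $|y|^2/q(y)\le|y|^2+1/m$ for $y\ne0$, and $(1+z)e^{-z/4}\le2$ for $z\ge0$. Hence

$$
\mathbb EZ_2^2\le e^{-mv/4}\Big(v+\frac1m\Big)\Big(|\mu|^2+\frac vm\Big)\le\frac2m\Big(|\mu|^2+\frac vm\Big).
$$

The inequality $Z^2\le2Z_1^2+2Z_2^2$ completes the proof. ∎

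## D Proof for Theorem 2

If $\kappa>1$, or if $N$ is below a sufficiently large universal constant, output $(0,0)$. Then (6) holds because $G\le1$ and $\kappa\ge c$. We exclude these cases from now on.

**Step 1: estimating one scale.** For $r\in(0,1]$, let

$$
\alpha=\alpha(r)=\frac r{r+\beta^2},\qquad Q_r=(1-\alpha)\sum_{j\ge1}\alpha^{j-1}T^j.
$$

The operator $Q_r$ corresponds to a walk of positive geometric length with mean $1+r/\beta^2$. The Neumann series gives $t-h_r=\alpha(I-Q_r)t$. For $X\sim P$ and $X'\sim Q_r(X,\cdot)$, define

$$
v(r)=\mathbb E|t(X)-t(X')|^2=\frac{2D(r)}{\alpha}=2\int\frac{(r+\beta^2)\lambda}{1+r\lambda}\,d\nu.
$$

Since $\lambda\le\beta^{-2}$, the function $v$ is nondecreasing. It also satisfies $v(r)\le2v(r/2)$.

For an integer $m\ge1$, we construct $Z_r$ with

$$
\mathbb EZ_r=W(r),\qquad \mathbb EZ_r^2\le C\big(W(r)+\alpha^4v(r)/m^2\big). \tag{9}
$$

If $m\ge2$, draw $X$ and apply Proposition 2 conditionally on $X$ to $A=t(X)-t(X')$. Multiply the result by $\alpha^2$. This gives (9) using at most $2m+1$ views.

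If $m=1$, toss a fair coin. On heads, return $2\alpha^2|t(X)-t(X')|^2$. On tails, return $-\alpha^2|t(X)-t(X'')|^2$, where $X''\sim Q_r^2(X,\cdot)$. This uses one view. It is unbiased because

$$
2(I-Q_r)-(I-Q_r^2)=(I-Q_r)^2.
$$

The same identity gives $\mathbb E|t(X)-t(X'')|^2\le2v(r)$, so the second moment is at most $12\alpha^4v(r)$.

In both cases, the number of queries is at most $2m+2$, and its expectation is at most $2+2m^2v(r)$.

**Step 2: choosing the number of views.** At each scale $r_j=2^{-j}$ with $0\le j\le\lfloor\log_2N\rfloor$, estimate $v(r_j)$ by an average $\bar v_j$ over

$$
n_0=\Big\lfloor\frac{N}{4(1+\log_2N)}\Big\rfloor
$$

independent pairs. This pilot uses at most $N/2$ queries. The summands lie in $[0,4]$ and have variance at most $4v(r_j)$. Bernstein's inequality gives

$$
\Pr\big\{|\bar v_j-v(r_j)|>v(r_j)/2+\kappa\big\}\le2e^{-n_0\kappa/19}.
$$

Since $n_0\kappa\ge c\ln N\ln(N/\delta)$, these probabilities sum to at most $\delta/3$. Condition on a pilot for which none of these events occurs.

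For $r\in(r_j/2,r_j]$, put $\widehat v(r)=\bar v_j+\kappa$. Then

$$
v(r)/2\le\widehat v(r)\le4v(r)+2\kappa.
$$

Choose

$$
m=\max\Big\{1,\ \min\big\{\lfloor(k-1)/2\rfloor,\ \lfloor\widehat v(r)^{-1/2}\rfloor\big\}\Big\}.
$$

This respects the limit of $k$ views. It also gives

$$
m\le\kappa^{-1/2},\qquad m^2v(r)\le4,\qquad m^{-2}\le16k^{-2}+4\widehat v(r).
$$

We have $\alpha^4v(r)^2\le4D(r)^2\le4W(r)$ and $v\kappa\le v^2+\kappa^2$. Substitution in (9) yields

$$
\mathbb EZ_r^2\le C\Big(W(r)+\frac{\alpha(r)^3D(r)}{k^2}+\kappa^2\Big). \tag{10}
$$

**Step 3: combining the scales.** Perform $n=\lfloor N/48\rfloor$ independent rounds. In each round, draw $r\in[1/N,1]$ with density $1/(r\ln N)$ and compute $Z_r$. From a separate pair at scale one, compute

$$
Y=\alpha(1)\,|t(X)-t(X')|^2/2\in[0,2],
$$

which has mean $D(1)$.

A round uses at most $12$ queries in expectation and at most $6\kappa^{-1/2}$ always. By the Chernoff bound, the total exceeds $N/2$ with probability at most $e^{-N\sqrt\kappa/72}\le\delta/3$. If the budget would be exceeded, stop and output $(0,0)$. We analyze the rounds without stopping and add this failure probability at the end. Each walk has conditional expected length at most $4/\beta^2$, which proves the bound on transitions.

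For every grid point $u\in\{1/N,2/N,\dots,1\}$, a round supplies

$$
F(u)=u\Big(Y-1+\frac{\ln N}{r}\,Z_r\,\mathbf 1\{r\ge u\}\Big).
$$

By (3), $\mathbb EF(u)=J(u)$. Moreover,

$$
\mathbb EF(u)^2\le2u^2+2u^2\ln N\int_u^1\frac{\mathbb EZ_r^2}{r^3}\,dr.
$$

Write $e(u)=G-J(u)\ge0$ and $x=G+e(u)$. By (4), we have $u^2\le16x$ and

$$
u^2\int_u^1\frac{W(r)}{r^3}\,dr\le W(u)\ln N\le4x\ln N.
$$

For the second term of (10), the bounds in (4) and $\alpha^3\le\alpha^2$ give

$$
u^2\int_u^1\frac{\alpha(r)^3D(r)}{r^3}\,dr
\le uD(u)\int_u^1\frac{dr}{(r+\beta^2)^2}
\le\frac{uD(u)}{u+\beta^2}
\le\frac{8x}{\beta^2+\sqrt x}.
$$

The third term contributes $u^2\int_u^1\kappa^2r^{-3}dr\le\kappa^2/2$. Therefore

$$
\mathbb EF(u)^2\le C(\ln N)^2\big(x\,w(x)+\kappa^2\big).
$$

Split the rounds into $B=\lceil8\ln(3N/\delta)\rceil$ equal groups, discarding any remainder. The groups are nonempty because $\kappa\le1$ and $N$ is large. Let $\widehat J(u)$ be the median of the group means. By Chebyshev's inequality, each group mean is within two of its standard deviations of $J(u)$ with probability at least $3/4$. By Hoeffding's inequality, the median violates that bound with probability at most $e^{-B/8}$. Thus, with probability at least $1-\delta/3$, every grid point satisfies

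$$
|\widehat J(u)-J(u)|\le C\sqrt{\kappa\big(x\,w(x)+\kappa^2\big)}. \tag{11}
$$

**Step 4: choosing the correction.** Put $\phi(z)=\sqrt{\kappa z\,w(z)}$. This function is increasing, and $\phi(z)/\sqrt z$ is nonincreasing. Let $\xi\ge\kappa$ be the unique solution of $\xi=\kappa w(\xi)$, which the procedure can compute. Then

$$
\phi(z)\le\sqrt{\xi z}\le z\quad(z\ge\xi),\qquad \phi(z)\ge z\quad(0\le z\le\xi). \tag{12}
$$

Set $\bar G=\max\{G,\xi\}$. The right side of (11) is at most

$$
C\phi(\bar G+e(u))\le C\phi(\bar G)\Big(1+\sqrt{e(u)/\bar G}\Big)\le\frac{e(u)}2+C_1\phi(\bar G).
$$

The last step uses the arithmetic–geometric mean inequality and $\phi(\bar G)\le\bar G$.

Let $\widehat u$ maximize $\widehat J$ over the grid, and put $\widehat G=\widehat J(\widehat u)$. Since $D$ is nondecreasing, rounding $u^\star$ up to the grid gives a point with $e(u)\le1/N\le\phi(\bar G)$. Hence

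$$
G-(C_1+2)\phi(\bar G)\le\widehat G\le G-\frac{e(\widehat u)}2+C_1\phi(\bar G).
$$

With $C_2=4C_1+4$, we obtain

$$
|\widehat G-G|\le C_2\phi(\bar G),\qquad J(\widehat u)\ge G-C_2\phi(\bar G). \tag{13}
$$

**Step 5: an observable certificate.** Let $\widetilde G=\max\{\widehat G,\xi\}$. By (12) and (13), $|\widetilde G-\bar G|\le C_2\sqrt{\xi\bar G}$. It follows that

$$
\widetilde G\le(1+C_2)\bar G,\qquad \bar G\le(2+C_2^2)\widetilde G.
$$

So $\phi(\widetilde G)$ and $\phi(\bar G)$ agree within the factor $C_3=\sqrt{2+C_2^2}$. Define

$$
L'=\widehat G-2C_2C_3\,\phi(\widetilde G).
$$

By (13) and (2),

$$
G-C\phi(\bar G)\le L'\le J(\widehat u)\le\Psi(h_{\widehat u}).
$$

Output $(\widehat u,L')$ if $L'>0$, and $(0,0)$ otherwise. If $G\ge\xi$, the last display proves (6). If $G<\xi$, then $G-L\le G\le\phi(G)$ by (12). The three failure probabilities sum to at most $\delta$. ∎

## E Proof for Propositions 3 and 4

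**Hard teachers with two views.** Draw $X'$ and $X''$ independently from $Q_r(X,\cdot)$, and set

$$
Z_r=\alpha^2\,(t(X)-t(X'))\cdot(t(X)-t(X'')).
$$

Its mean is $W(r)$. For a hard teacher, the dot product lies in $[0,4]$, so $\mathbb EZ_r^2\le4W(r)$. This replaces (10), and Steps 3–5 of Appendix D apply with $w\equiv1$. The three-state family in Appendix B has a hard teacher, so it supplies the lower bound $c/g$.

**Hard teachers with one view.** Let $\epsilon$ and $\rho$ be as in Appendix B, and let $a\in\{0,6\sqrt g\}$. A state is a pair of independent signs $(\omega,\zeta)$ with means $0$ and $\sqrt{1-\epsilon a}$. The teacher is $t=\omega\zeta$. A step of $K^\circ$ resamples $\omega$ with probability $\epsilon$ and always resamples $\zeta$. Slow this kernel with $\eta=\beta^2/\epsilon$.

The spectral measure of $I-K^\circ$ at $t$ is $(1-\epsilon a)\delta_\epsilon+\epsilon a\,\delta_1$. By (2), $G_0=0$. For $0\le s\le1$,

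$$
G_a\ge(1-\epsilon a)\frac{s\epsilon}{1+s\epsilon}+\frac{\epsilon as}{1+s}-s\epsilon\ge\frac{\epsilon as}3-s^2\epsilon^2.
$$

Taking $s=a/(6\epsilon)$ gives $G_a\ge g$ when $a=6\sqrt g$.

The teacher value at an example is uniform under both hypotheses. Reveal the number $\ell'$ of $K^\circ$-steps leading to its single view. If $\ell'=0$, the view is uninformative. Otherwise, whatever the first teacher value, the view disagrees with it with probability

$$
p_a=\frac{1-(1-\epsilon a)\rho^{\ell'}}2.
$$

Here $p_0\in[\epsilon/2,1/2]$ and $0\le p_a-p_0\le\epsilon a/2$. Hence $\mathrm{kl}(p_a\|p_0)\le\epsilon a^2$. The transcript divergence is at most $36N\epsilon g$, so certification requires $N\ge c/(\epsilon g)$. This proves Proposition 3.

**Selection.** Part (a) of Proposition 4 follows from Theorem 2 and a union bound.

For part (b), take the two instances $\mathcal I_0,\mathcal I_1$ used for Theorem 1(b) with parameters $(\sqrt2\beta,2g,4N)$. The divergence bounds in Appendix B are linear in the number of queries. So any $(N,k)$-procedure has divergence at most $1/8$ between these instances, and total variation at most $1/4$.

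Form the product of two such instances, with teacher $(t_1,t_2)/\sqrt2$. Candidate $i$ moves only coordinate $i$ and has budget $\beta$. By (2), its gain is half the gain of that coordinate's instance. Thus the problems $(\mathcal I_1,\mathcal I_0)$ and $(\mathcal I_0,\mathcal I_1)$ have gains at most $g$ and opposite better candidates. In each, the two gains differ by at least $c\min\{g,\sqrt{g\,w(g)/N}\}$.

Each problem differs from $(\mathcal I_0,\mathcal I_0)$ in one coordinate. Simulating the unchanged coordinate internally turns a selection procedure into an $(N,k)$-procedure for the other coordinate, even when walks mix the kernels. By the triangle inequality, the transcripts of the two problems have total variation at most $1/2$. On one of them, the procedure chooses the worse candidate with probability at least $1/4$. ∎
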